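# ACCELERATED GRADIENT METHODS FOR TIKHONOV FUNCTIONALS: SELECTION OF THE MINIMUM NORM SOLUTION AND SATURATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which minimizer of a Tikhonov functional is computed by Nesterov's accelerated gradient method with memory. The operator is bounded and linear, the discrepancy is a smooth, strongly convex function of the residual, and a minimizer is assumed to exist. If the functional grows quadratically near its minimizers and the step size test is passed with a fixed margin, then the iterates converge strongly to the minimizer closest to the initial guess. The margin cannot be dropped. For the related method of similar triangles, the same conclusion holds for every proper, convex, lower semi-continuous penalty, without a growth condition. FISTA may converge only weakly on this class. We then determine rates for the first method, again with a margin. For weighted $\ell^1$-penalties, its functional values and auxiliary iterates converge linearly. For $\ell^p$-penalties with $1<p\le2$ and a quadratic discrepancy, its error is $O(n^{-3})$, and this order is exact unless the initial guess satisfies a source condition.

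**Key words.** sparsity constraints, accelerated gradient method, dual averaging, minimum norm solution, strong convergence, saturation

**AMS subject classifications.** 65K10, 65J20, 90C25, 46N10

## 1. Introduction

Let $K:\mathcal H\to\mathcal Y$ be a bounded linear operator between real Hilbert spaces. Sparse approximate solutions of $Ku=f^\delta$ are commonly obtained from

$$\min_{u\in\mathcal H}\ \tfrac12\|Ku-f^\delta\|^2+\alpha\Phi_p(u),\qquad \Phi_p(u)=\sum_k\omega_k|u_k|^p. \tag{1.1}$$

Here $u_k=\langle u,\varphi_k\rangle$ for an orthonormal basis $\{\varphi_k\}$, $\alpha>0$, $\omega_k\ge\omega_{\min}>0$, and $1\le p\le2$. This is a special case of

$$\min_{u\in\mathcal H}\ \Theta(u):=F(u)+\Phi(u),\qquad F(u)=h(Ku), \tag{1.2}$$

with smooth, strongly convex $h$ and convex $\Phi$. Already for $p=1$ there may be many minimizers. The customary choice in regularization theory is the $u^0$-minimum norm solution $u^\dagger$, i.e., the minimizer closest to the initial guess $u^0$.

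Lorenz, Maass, and Muoi [18] compare iterated soft shrinkage, FISTA [4], and Nesterov's accelerated method [19] in Hilbert spaces. The last two share the rate $O(n^{-2})$ for the functional values. However, [18, Lemma 5.2] exhibits a structural difference: Nesterov's method applies a shrinkage with growing threshold to $u^0$ minus a weighted sum of all previous gradients. The subsequent remark observes that this "infinite memory" is cheap to store. We ask what the memory does to the limit of the iteration and to its final speed.

Much is known about methods without memory. Weak convergence of FISTA was established in [5, 14], and a related method is treated in [8]. The convergence is strong for quadratic problems with affine constraints [2], but it can fail to be strong for a quadratic function on a cone [3]. Even in $\mathbb R^2$ the limit need not be $u^\dagger$; see Section 6. Iterated soft shrinkage converges linearly for (1.1) [6, 10], and local linear rates for inertial methods are proved in [17] under a nondegeneracy condition.

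To reach a prescribed solution, one usually adds a vanishing Tikhonov term [1] or iterates on the dual of the selection problem, as in linearized Bregman and diagonal methods [7, 15]. Closest to our argument is an observation from the study of implicit bias [12]. In finite dimensions, if a mirror descent iteration converges to a solution of a linear system, then the limit is a Bregman projection of the initial guess, because all gradients lie in the range of $K^*$. In our setting convergence itself must be proved, and the projection problem need not have a Lagrange multiplier. Rates for the functional values of non-accelerated dual averaging are given in [9].

We prove the following for step sizes bounded above and away from zero.

1. Under quadratic growth, and with a margin in the step size test, Nesterov's method converges strongly to $u^\dagger$ (Theorem 3.4).
2. The method of similar triangles [11, 20] converges strongly to $u^\dagger$ whenever (1.2) has a minimizer (Theorem 3.5). This covers the constrained problems of both [2] and [3]. No regularizing term is added, and the rate $O(n^{-2})$ is retained.
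3. For $p=1$ quadratic growth is automatic. With the margin, the auxiliary sequence of Nesterov's method converges linearly to $u^\dagger$, without injectivity or nondegeneracy assumptions (Theorem 4.2).
4. For (1.1) with $p>1$, Nesterov's method has the orders $n^{-3}$ for the iterates and $n^{-6}$ for the functional values. Unless a source condition holds, no step size rule with a margin improves them (Theorem 5.2).

To our knowledge these statements are new. Section 2 introduces the algorithms, and Section 3 identifies their limit. Sections 4 and 5 treat $p=1$ and $p>1$, respectively. Section 6 compares the methods on an explicit example.

## 2. Two accelerated methods with memory

### 2.1. Assumptions and notation

The following is assumed throughout.

**ASSUMPTION 1.**

1. *The function $h:\mathcal Y\to\mathbb R$ is strongly convex with modulus $\mu>0$ and has a Lipschitz continuous derivative.*
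2. *The penalty $\Phi:\mathcal H\to\mathbb R\cup\{\infty\}$ is proper, convex, and lower semi-continuous.*
3. *The set $\mathcal M$ of minimizers of (1.2) is nonempty.*

Let $L$ be the Lipschitz constant of $F'$ and let $\Theta^*=\min\Theta$. We put $r(u)=K(u-u^\dagger)$ and use the Bregman distances

$$D_F(u)=F(u)-F(u^\dagger)-\langle F'(u^\dagger),u-u^\dagger\rangle,$$
$$D_\Phi(u)=\Phi(u)-\Phi(u^\dagger)+\langle F'(u^\dagger),u-u^\dagger\rangle .$$

Since $-F'(u^\dagger)\in\partial\Phi(u^\dagger)$, we have

$$\Theta-\Theta^*=D_F+D_\Phi,\qquad D_\Phi\ge0,\qquad D_F(u)\ge\tfrac\mu2\|r(u)\|^2. \tag{2.1}$$

The proximal mapping of $\lambda\Phi$ is denoted by $P_{\lambda\Phi}$, and $J_s(y)=P_{\Phi/s}(y-F'(y)/s)$. The letters $c,C$ denote positive constants independent of $n$.

### 2.2. The algorithms

Both methods start from $A_0=0$ and $v^0=z^0=u^0\in\mathcal H$. They use parameters $s_n$ in a fixed interval $[\underline s,\overline s]\subset(0,\infty)$. Given $a_{n+1}>0$, they set

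$$A_{n+1}=A_n+a_{n+1},\qquad y^n=\frac{A_nu^n+a_{n+1}v^n}{A_{n+1}}.$$

**ALGORITHM A** (Nesterov's method).

1. Determine $a_{n+1}$ from $s_na_{n+1}^2=2A_{n+1}$.
2. Set $u^{n+1}=J_{s_n}(y^n)$.
3. Set $z^{n+1}=z^n-a_{n+1}F'(u^{n+1})$ and $v^{n+1}=P_{A_{n+1}\Phi}(z^{n+1})$.

With $d^n=y^n-u^{n+1}$ and $\Delta^n=F'(y^n)-F'(u^{n+1})$, the parameter $s_n$ must pass the test

$$\|\Delta^n\|^2\le\gamma s_n\langle\Delta^n,d^n\rangle \tag{2.2}$$

for a fixed $\gamma\in(0,1]$.

For $\gamma=1$ this is [18, Algorithm 3], with an arbitrary rule for proposing step sizes. We speak of a *margin* if $\gamma<1$. By cocoercivity of $F'$, (2.2) holds whenever $s_n\ge L/\gamma$. Thus backtracking terminates, and every constant $s_n=s>L$ has a margin.

**ALGORITHM B** (Method of similar triangles [11, 20]).

1. Determine $a_{n+1}$ from $s_na_{n+1}^2=A_{n+1}$.
2. Set $z^{n+1}=z^n-a_{n+1}F'(y^n)$ and $v^{n+1}=P_{A_{n+1}\Phi}(z^{n+1})$.
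3. Set $u^{n+1}=(A_nu^n+a_{n+1}v^{n+1})/A_{n+1}$.

Here $s_n$ must pass the following test, which holds for $s_n\ge L$:

$$F(u^{n+1})\le F(y^n)+\langle F'(y^n),u^{n+1}-y^n\rangle+\tfrac{s_n}2\|u^{n+1}-y^n\|^2. \tag{2.3}$$

In both methods, $\sqrt{A_{n+1}}-\sqrt{A_n}=a_{n+1}/(\sqrt{A_{n+1}}+\sqrt{A_n})$ lies between two positive constants. Hence

$$cn^2\le A_n\le Cn^2,\qquad cn\le a_n\le Cn. \tag{2.4}$$

We write $\varepsilon_n=\Theta(u^n)-\Theta^*$. Terms with the factor $A_0$ are read as zero.

## 3. Convergence to the minimum norm solution

### 3.1. Some properties of the auxiliary sequence

Let $\hat u^j=u^j$ for Algorithm A and $\hat u^j=y^{j-1}$ for Algorithm B. The memory is described by

$$\rho^n=\sum_{j=1}^na_j\big(h'(K\hat u^j)-h'(Ku^\dagger)\big)\in\mathcal Y .$$

Indeed, $z^n=u^0-K^*\rho^n-A_nF'(u^\dagger)$, so $v^n$ minimizes

$$\psi_n(v)=\tfrac12\|v-u^0\|^2+A_nD_\Phi(v)+\langle\rho^n,r(v)\rangle .$$

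Up to a constant, this is the estimate function of [19]. We set $E_n=\psi_n(u^\dagger)-\psi_n(v^n)$.

**LEMMA 3.1.** *For both algorithms and all $n\ge0$,*

$$E_n=\langle u^0-u^\dagger,v^n-u^\dagger\rangle-\langle\rho^n,r(v^n)\rangle-\tfrac12\|v^n-u^\dagger\|^2-A_nD_\Phi(v^n), \tag{3.1}$$

$$E_n\ge\tfrac12\|v^n-u^\dagger\|^2, \tag{3.2}$$

$$E_n-E_{n+1}\ge\tfrac12\|v^{n+1}-v^n\|^2+a_{n+1}D_\Phi(v^{n+1})+\langle\rho^{n+1}-\rho^n,r(v^{n+1})\rangle . \tag{3.3}$$

*The last term in (3.3) equals $a_{n+1}\langle D_F'(\hat u^{n+1}),v^{n+1}-u^\dagger\rangle$.*

*Proof.* We have $\psi_n(u^\dagger)=\frac12\|u^\dagger-u^0\|^2$ for all $n$. Expanding $\|v^n-u^0\|^2$ around $u^\dagger$ gives (3.1). Strong convexity gives $\psi_n(v)\ge\psi_n(v^n)+\frac12\|v-v^n\|^2$. The choices $v=u^\dagger$ and $v=v^{n+1}$ yield (3.2) and (3.3). The last assertion follows from $D_F'(u)=K^*(h'(Ku)-h'(Ku^\dagger))$. ∎

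The sequence $\{\rho^n\}$ plays the role of a Lagrange multiplier and may be unbounded. It suffices to control its contribution to (3.1) on average.

**LEMMA 3.2.** *Let $\bar v^n=\sum_{j\le n}\lambda_{nj}v^j$ be convex combinations. Suppose that $\{\bar v^n\}$ is bounded, that its weak accumulation points lie in $\mathcal M$, and that*

$$\sum_{j\le n}\lambda_{nj}\langle\rho^j,r(v^j)\rangle\to0. \tag{3.4}$$

*Then $\sum_j\lambda_{nj}E_j\to0$ and $\bar v^n\to u^\dagger$ strongly.*

*Proof.* By convexity, (3.2), (3.1), and (3.4),

$$\tfrac12\|\bar v^n-u^\dagger\|^2\le\sum_j\lambda_{nj}E_j\le\langle u^0-u^\dagger,\bar v^n-u^\dagger\rangle+o(1).$$

Since $u^\dagger$ is the projection of $u^0$ onto $\mathcal M$, we have $\langle u^0-u^\dagger,u-u^\dagger\rangle\le0$ for all $u\in\mathcal M$. Thus the upper limit of the right-hand side is at most zero. ∎

We also use an elementary fact. If $\beta_j>0$, $\sum\beta_j=\infty$, and $\sum\beta_jt_j^2<\infty$, then

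$$\sum_{j\le n}\beta_j|t_j|=o\Big(\big(\textstyle\sum_{j\le n}\beta_j\big)^{1/2}\Big). \tag{3.5}$$

To see this, split off finitely many terms and apply the Cauchy–Schwarz inequality to the rest.

### 3.2. Nesterov's method

The optimality condition for $J_{s_n}(y^n)$ shows that

$$g^{n+1}:=s_nd^n-\Delta^n\in F'(u^{n+1})+\partial\Phi(u^{n+1}).$$

The test (2.2) implies

$$\|\Delta^n\|\le\gamma s_n\|d^n\|,\qquad (1-\gamma)s_n\|d^n\|\le\|g^{n+1}\|. \tag{3.6}$$

Summing $A_{j+1}u^{j+1}=A_ju^j+a_{j+1}v^j-A_{j+1}d^j$ gives

$$A_nu^n=\sum_{j<n}\big(a_{j+1}v^j-A_{j+1}d^j\big). \tag{3.7}$$

The next lemma follows the computation in [19] but keeps its remainder terms. Together they control the residual of $v^n$.

**LEMMA 3.3.** *For Algorithm A let $W_n=E_n+A_n\varepsilon_n$ and $e^{n+1}=v^{n+1}-v^n+a_{n+1}g^{n+1}$. Then*

$$W_n-W_{n+1}\ge\tfrac12\|e^{n+1}\|^2+\kappa\|r(v^n)\|^2,\qquad\kappa=\frac{2\mu(1-\gamma)}{(3-2\gamma)\overline s}. \tag{3.8}$$

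*In particular, $\|v^n-u^\dagger\|\le\|u^0-u^\dagger\|$ and $\varepsilon_n=O(n^{-2})$.*

*Proof.* Write $a,u,v,g$ for $a_{n+1},u^{n+1},v^{n+1},g^{n+1}$, and $s,d,\Delta$ for $s_n,d^n,\Delta^n$. Since $g-D_F'(u)\in\partial D_\Phi(u)$ and $h$ is strongly convex,

$$\begin{aligned}D_\Phi(v)+\langle D_F'(u),v-u^\dagger\rangle&\ge D_\Phi(u)+\langle D_F'(u),u-u^\dagger\rangle+\langle g,v-u\rangle\\&\ge\varepsilon_{n+1}+\tfrac\mu2\|r(u)\|^2+\langle g,v-u\rangle .\end{aligned}$$

For the same reasons,

$$\varepsilon_n\ge\varepsilon_{n+1}+\tfrac\mu2\|K(u-u^n)\|^2+\langle g,u^n-u\rangle .$$

We multiply these inequalities by $a$ and $A_n$, respectively, and combine them with (3.3). Using

$$a(v-u)+A_n(u^n-u)=a(v-v^n)+A_{n+1}d,\qquad a^2/2=A_{n+1}/s,$$

and completing the square, we obtain

$$W_n-W_{n+1}\ge\tfrac12\|e^{n+1}\|^2+A_{n+1}\Big(\langle g,d\rangle-\frac{\|g\|^2}s\Big)+\frac\mu2\Big(a\|r(u)\|^2+A_n\|K(u-u^n)\|^2\Big).$$

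By (2.2),

$$\langle g,d\rangle-\frac{\|g\|^2}s=\langle\Delta,d\rangle-\frac{\|\Delta\|^2}s\ge(1-\gamma)\langle\Delta,d\rangle\ge(1-\gamma)\mu\|Kd\|^2 .$$

Hence $W_n-W_{n+1}\ge\frac12\|e^{n+1}\|^2+\mu Q$, where

$$Q=(1-\gamma)A_{n+1}\|Kd\|^2+\tfrac a2\|r(u)\|^2+\tfrac{A_n}2\|K(u-u^n)\|^2 .$$

This proves (3.8) for $\gamma=1$. For $\gamma<1$ we use the definition of $y^n$ in the form

$$a\,r(v^n)=A_{n+1}Kd+a\,r(u)+A_nK(u-u^n).$$

The Cauchy–Schwarz inequality gives

$$\|r(v^n)\|^2\le\frac1{a^2}\Big(\frac{A_{n+1}}{1-\gamma}+2a+2A_n\Big)Q=\frac{s(3-2\gamma)}{2(1-\gamma)}\,Q,$$

which proves (3.8). The remaining assertions follow from $W_n\le W_0=\frac12\|u^0-u^\dagger\|^2$. ∎

We say that $\Theta$ has *quadratic growth* if there are $c_0,\varepsilon>0$ such that

$$\Theta(u)-\Theta^*\ge c_0\operatorname{dist}(u,\mathcal M)^2\quad\text{whenever }\Theta(u)\le\Theta^*+\varepsilon .$$

This does not require uniqueness of the minimizer. For examples see [21] and Lemma 4.1.

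**THEOREM 3.4.** *Let Assumption 1 hold, let $\Theta$ have quadratic growth, and let $\gamma<1$. Then the sequences $\{u^n\}$ and $\{v^n\}$ of Algorithm A converge strongly to $u^\dagger$. Moreover, $\|\rho^n\|=o(\sqrt n)$.*

*Proof.* By convexity, $\varepsilon_n\le\|g^n\|\operatorname{dist}(u^n,\mathcal M)$. Since $\varepsilon_n\to0$, quadratic growth and (2.1) give

$$\tfrac\mu2\|r(u^n)\|^2\le\varepsilon_n\le\|g^n\|^2/c_0 \tag{3.9}$$

for large $n$. Consequently,

$$\|\rho^{n+1}-\rho^n\|\le C\|a_{n+1}g^{n+1}\|\le C\big(\|v^{n+1}-v^n\|+\|e^{n+1}\|\big). \tag{3.10}$$

We insert this into (3.3) and apply Young's inequality:

$$\tfrac14\|v^{n+1}-v^n\|^2\le E_n-E_{n+1}+C\big(\|e^{n+1}\|^2+\|r(v^{n+1})\|^2\big).$$

By Lemma 3.3, $\|e^n\|$ and $\|r(v^n)\|$ are square summable. Hence so are $\|v^{n+1}-v^n\|$ and, by (3.10), $\|a_ng^n\|$ and $\|\rho^{n+1}-\rho^n\|$. Now (3.5) with $\beta_j=1$ yields $\|\rho^n\|=o(\sqrt n)$.

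Choose $\lambda_{nj}=a_{j+1}/A_n$ for $0\le j<n$. These weights are at most $C/n$, so

$$\sum_{j<n}\lambda_{nj}|\langle\rho^j,r(v^j)\rangle|\le\frac C{\sqrt n}\max_{j<n}\|\rho^j\|\Big(\sum_j\|r(v^j)\|^2\Big)^{1/2}\to0.$$

Next, $\{1/a_n\}$ and $\{\|a_ng^n\|\}$ are square summable, so (3.6) gives $\sum\|d^n\|<\infty$. By (3.7) and Kronecker's lemma, $u^n-\bar v^n\to0$. The sequence $\{\bar v^n\}$ is bounded, and its weak accumulation points are minimizers because $\varepsilon_n\to0$. Lemma 3.2 therefore gives $u^n\to u^\dagger$ and $\sum_j\lambda_{nj}E_j\to0$.

Finally, (3.9) implies $A_n\varepsilon_n\le C\|a_ng^n\|^2\to0$. Since $W_n$ is monotone, $E_n$ converges. Its averages tend to zero, so $E_n\to0$, and $v^n\to u^\dagger$ by (3.2). ∎

### 3.3. The method of similar triangles

In Algorithm B the iterate $u^n$ is exactly an average of the $v^j$. A summation by parts then replaces the growth condition.

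**THEOREM 3.5.** *Under Assumption 1 alone, the sequence $\{u^n\}$ of Algorithm B converges strongly to $u^\dagger$.*

*Proof.* We first recall the usual estimate [11, 20], keeping one additional term. Write $a=a_{n+1}$, and let $\ell$ be the linearization of $D_F$ at $y^n$. Then

$$\ell(u^n)\le D_F(u^n),\qquad \ell(u^\dagger)\le-\tfrac\mu2\|r(y^n)\|^2 .$$

Since $u^{n+1}-y^n=a(v^{n+1}-v^n)/A_{n+1}$, the test (2.3) gives

$$\begin{aligned}A_{n+1}D_F(u^{n+1})&\le A_n\ell(u^n)+a\ell(v^{n+1})+\tfrac12\|v^{n+1}-v^n\|^2\\&\le A_nD_F(u^n)-\tfrac{\mu a}2\|r(y^n)\|^2+a\langle D_F'(y^n),v^{n+1}-u^\dagger\rangle+\tfrac12\|v^{n+1}-v^n\|^2 .\end{aligned}$$

By (3.3), the last two terms sum to at most $E_n-E_{n+1}-aD_\Phi(v^{n+1})$. We sum over the iterations and use $A_nu^n=\sum_{j=1}^na_jv^j$ together with the convexity of $D_\Phi$. This yields

$$E_n+A_n\varepsilon_n+\frac\mu2\sum_{j=1}^na_j\|r(y^{j-1})\|^2\le\tfrac12\|u^0-u^\dagger\|^2 . \tag{3.11}$$

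Thus $\{v^n\}$ and $\{u^n\}$ are bounded, the weak accumulation points of $\{u^n\}$ lie in $\mathcal M$, and $A_n\|r(u^n)\|\le C\sqrt{A_n}$. Moreover, (3.11) and (3.5) give

$$V_n:=\sum_{j=1}^n\|\rho^j-\rho^{j-1}\|\le C\sum_{j=1}^na_j\|r(y^{j-1})\|=o(\sqrt{A_n}).$$

Since $a_jr(v^j)=A_jr(u^j)-A_{j-1}r(u^{j-1})$, we have

$$\sum_{j=1}^na_j\langle\rho^j,r(v^j)\rangle=A_n\langle\rho^n,r(u^n)\rangle-\sum_{j=1}^{n-1}A_j\langle\rho^{j+1}-\rho^j,r(u^j)\rangle .$$

The modulus of the right-hand side is at most $C\sqrt{A_n}\,V_n=o(A_n)$. Hence Lemma 3.2 applies with $\lambda_{nj}=a_j/A_n$ for $1\le j\le n$, and $\bar v^n=u^n$. ∎

**REMARK 3.6.** Take $h=\frac12\|\cdot-f^\delta\|^2$ and let $\Phi$ be the indicator function of a closed convex set. Algorithm B then needs one projection per step and converges in norm to the nearest constrained least-squares solution, provided that a solution exists. Neither a closed range nor a constraint qualification is needed. The counterexample for FISTA in [3] is of this form.

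## 4. Linear convergence for $p=1$

Let $\Phi=\alpha\Phi_1$, $w_k=\alpha\omega_k$, and $\xi=-F'(u^\dagger)$. Since $\xi\in\partial\Phi(u^\dagger)$, we have $|\xi_k|\le w_k$ and

$$D_\Phi(u)=\sum_k\big(w_k|u_k|-\xi_ku_k\big).$$

Only finitely many $|\xi_k|$ exceed $\alpha\omega_{\min}/2$. Hence $I=\{k:|\xi_k|=w_k\}$ is finite, and there is $\eta\in(0,\alpha\omega_{\min}]$ with $|\xi_k|\le w_k-\eta$ for $k\notin I$. After changing signs of basis vectors we may assume $\xi_k=w_k$ on $I$. Then $D_\Phi$ vanishes exactly on the finite-dimensional cone

$$\mathcal C=\{u:\ u_k\ge0\text{ for }k\in I,\ u_k=0\text{ for }k\notin I\}.$$

The following lemma is essentially known; compare [10].

**LEMMA 4.1.** *For $\Phi=\alpha\Phi_1$, the functional $\Theta$ has quadratic growth.*

*Proof.* By (2.1), $\mathcal M=\{u\in\mathcal C:r(u)=0\}$. Hoffman's theorem [13] bounds the distance to the solution set of a consistent finite system of linear inequalities in finite dimensions by a constant times the residual. Thus $\operatorname{dist}(u,\mathcal M)\le C\|r(u)\|$ on $\mathcal C$. Projecting an arbitrary $u$ onto $\mathcal C$ gives

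$$\operatorname{dist}(u,\mathcal M)\le C\big(\operatorname{dist}(u,\mathcal C)+\|r(u)\|\big).$$

Since $D_\Phi(u)\ge\eta\operatorname{dist}(u,\mathcal C)$, the assertion follows from (2.1) with $\varepsilon=1$. ∎

**THEOREM 4.2.** *Let Assumption 1 hold with $\Phi=\alpha\Phi_1$, and let $\gamma<1$. Then Algorithm A satisfies $v^n\in\mathcal C$ for large $n$, and*

$$\|v^n-u^\dagger\|+\Theta(u^n)-\Theta^*\le C\exp(-cn),\qquad\|u^n-u^\dagger\|\le Cn^{-2}\qquad(n\ge1).$$

*Proof.* Theorem 3.4 applies by Lemma 4.1. We first identify the relevant coordinates, as is customary for dual averaging [16]. Put $\zeta^n=u^0-K^*\rho^n$. The coefficient $v^n_k$ is the soft shrinkage of $\zeta^n_k+A_n\xi_k$ with threshold $A_nw_k$. For large $n$ we have $\|\zeta^n\|\le\eta A_n$, and therefore

$$v_k^n=\max(\zeta_k^n,0)\quad(k\in I),\qquad v_k^n=0\quad(k\notin I).$$

In particular, $v^n\in\mathcal C$.

For large $n$, the support $J\subset I$ of $v^n$ is one of finitely many sets, each of which occurs infinitely often. Let $\Pi_J$ be the corresponding coordinate projection. Then

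$$v^n=\Pi_J\zeta^n\in\Pi_Ju^0+\operatorname{ran}(\Pi_JK^*).$$

This affine space is finite-dimensional, so it also contains the limit $u^\dagger$. Hence $v^n-u^\dagger\in\operatorname{ran}(\Pi_JK^*)$.

The operator $K$ is injective on this subspace, because $x=\Pi_JK^*\rho$ implies $\|x\|^2=\langle\rho,Kx\rangle$. Consequently, $\|v^n-u^\dagger\|\le C\|r(v^n)\|$. Since $v^n-u^\dagger$ is supported in $J$, we also have $\langle\zeta^n-u^\dagger,v^n-u^\dagger\rangle=\|v^n-u^\dagger\|^2$. Now (3.1) and (3.8) give

$$E_n=\tfrac12\|v^n-u^\dagger\|^2\le C(W_n-W_{n+1}).$$

By (3.9), the definition of $e^{n+1}$, and (3.8),

$$A_{n+1}\varepsilon_{n+1}\le C\|a_{n+1}g^{n+1}\|^2\le C\big(\|e^{n+1}\|^2+E_n+E_{n+1}\big)\le C(W_n-W_{n+2}). \tag{4.1}$$

It follows that $W_{n+2}\le W_{n+1}\le C(W_n-W_{n+2})$ for large $n$. Thus $W_n$ decays geometrically, which proves the first estimate.

By (4.1) and (3.6), $d^n$ decays geometrically as well. Then (3.7) shows that

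$$A_n(u^n-u^\dagger)=\sum_{j<n}\big(a_{j+1}(v^j-u^\dagger)-A_{j+1}d^j\big)$$

converges, which proves the second estimate. ∎

## 5. Saturation for $1<p\le2$

We now consider (1.1) with $1<p\le2$. The minimizer is unique, and iterated soft shrinkage converges linearly [6]. In Algorithm A, however, the memory keeps perturbing the iterates.

Put $T=K^*K$, $x^n=u^n-u^\dagger$, and $\theta_n=a_{n+1}/A_{n+1}$. Then

$$y^n-u^\dagger=(1-\theta_n)x^n+\theta_n(v^n-u^\dagger). \tag{5.1}$$

Let $B$ be the bounded diagonal operator with entries

$$b_k=\frac{|u_k^\dagger|^{2-p}}{\alpha\omega_k\,p(p-1)}\qquad(0^0:=1).$$

It acts as the inverse Hessian of the penalty at $u^\dagger$.

**LEMMA 5.1.** *For (1.1) with $1<p\le2$ and any $\gamma\le1$, Algorithm A satisfies $\|x^n\|=O(n^{-3})$ and $\varepsilon_n=O(n^{-6})$. Moreover,*

$$A_n(v^n-u^\dagger)\to Bm,\qquad\text{where }\ m:=u^0-u^\dagger-T\sum_{j=1}^\infty a_jx^j. \tag{5.2}$$

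*Proof.* By (3.6), $\langle Td^n,d^n\rangle\le s_n\|d^n\|^2$, so (2.3) holds. The standard estimate for such a step, see [4, Lemma 2.3] or [18, Remark 3.5], is

$$\varepsilon_{n+1}\le\tfrac{s_n}2\big(\|y^n-u^\dagger\|^2-\|x^{n+1}\|^2\big). \tag{5.3}$$

By Lemma 3.3, (5.1), (5.3), and induction, all $u^n,y^n,v^n$ lie in the closed ball $U$ with center $u^\dagger$ and radius $\|u^0-u^\dagger\|$.

Let $\chi_k(t)=\alpha\omega_kp\operatorname{sgn}(t)|t|^{p-1}$. Coefficients of elements of $U$ lie in a fixed bounded interval. On it, all difference quotients of all $\chi_k$ are at least some $\nu>0$. In particular,

$$\varepsilon_n\ge D_\Phi(u^n)\ge\tfrac\nu2\|x^n\|^2. \tag{5.4}$$

With $q=(1+\nu/\overline s)^{-1/2}<1$, we deduce from (5.1) and (5.3) that

$$\|x^{n+1}\|\le q\big(\|x^n\|+\theta_n\|v^n-u^\dagger\|\big). \tag{5.5}$$

For $u\in U$ let $B(u)$ be the diagonal operator with entries

$$\frac{u_k-u_k^\dagger}{\chi_k(u_k)-\chi_k(u_k^\dagger)},$$

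read as $b_k$ if $u_k=u_k^\dagger$. These entries lie in $[0,1/\nu]$ and tend to $b_k$ as $u\to u^\dagger$. Hence $B(u)\to B$ in the strong operator topology. Subtracting the optimality condition for $u^\dagger$ from those for $v^n$ and $u^{n+1}$ gives

$$A_n(v^n-u^\dagger)=B(v^n)\Big(u^0-v^n-T\sum_{j=1}^na_jx^j\Big), \tag{5.6}$$

$$x^{n+1}=B(u^{n+1})\big(s_nd^n-T(y^n-u^\dagger)\big). \tag{5.7}$$

Suppose that $\|x^n\|=O(n^{-\sigma})$ with $0<\sigma<2$. Then (5.6) and (2.4) give $\|v^n-u^\dagger\|=O(n^{-\sigma})$, and (5.5) gives $\|x^n\|=O(n^{-\sigma-1})$. By (5.4) and Lemma 3.3 we may start with $\sigma=1/2$. Two applications yield $\|x^n\|=O(n^{-5/2})$.

The series in (5.2) therefore converges absolutely, and (5.6) proves (5.2). Now (5.5) gives $\|x^n\|=O(n^{-3})$, and (5.1) and (5.3) give $\varepsilon_n=O(n^{-6})$. ∎

Let $\Pi$ be the coordinate projection onto $\{k:b_k>0\}$. This set is the support of $u^\dagger$ if $p<2$, and $\Pi=\mathrm{Id}$ if $p=2$.

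**THEOREM 5.2.** *Apply Algorithm A to (1.1) with $1<p\le2$.*

1. *Suppose that $\gamma<1$ and*
$$\Pi(u^0-u^\dagger)\notin\operatorname{ran}(\Pi K^*K). \tag{5.8}$$
*Then, for every admissible choice of step sizes and all large $n$,*
$$cn^{-3}\le\|x^n\|+\|x^{n+1}\|\le Cn^{-3},\qquad cn^{-6}\le\varepsilon_n+\varepsilon_{n+1}\le Cn^{-6}.$$
2. *If $s_n=s>\|K\|^2$ is constant, then*
$$n^3(u^n-u^\dagger)\to4s\,(\mathrm{Id}+BT)^{-1}B(s\,\mathrm{Id}-T)Bm$$
*strongly. Under (5.8), this limit is nonzero.*

*Proof.* By (5.2), condition (5.8) implies $\Pi m\ne0$, and hence $Bm\ne0$.

The upper bounds in the first part are contained in Lemma 5.1. Suppose that $n^3(\|x^n\|+\|x^{n+1}\|)\to0$ along a subsequence. By (2.4) we may also assume that $s_n\to s>0$ and $n^3\theta_n/A_n\to\tau>0$ along it. By (5.1) and (5.2), both $n^3(y^n-u^\dagger)$ and $n^3d^n$ then tend to $\tau Bm$.

Passing to the limit in (5.7) gives $B(s\,\mathrm{Id}-T)Bm=0$. Passing to the limit in (3.6) gives $\|TBm\|\le\gamma s\|Bm\|$. Therefore

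$$0=\langle(s\,\mathrm{Id}-T)Bm,Bm\rangle\ge(1-\gamma)s\|Bm\|^2>0,$$

a contradiction. This proves the lower bound for the iterates, and (5.4) gives the one for the functional values.

For constant $s>\|K\|^2$, equation (5.7) reads $x^{n+1}=G_n(y^n-u^\dagger)$ with

$$G_n=\big(\mathrm{Id}+sB(u^{n+1})\big)^{-1}B(u^{n+1})(s\,\mathrm{Id}-T),\qquad\|G_n\|\le\frac s{s+\nu}<1.$$

These operators converge strongly to $G=(\mathrm{Id}+sB)^{-1}B(s\,\mathrm{Id}-T)$. Furthermore, $\sqrt{A_{n+1}}-\sqrt{A_n}\to(2s)^{-1/2}$, so $A_n\sim n^2/(2s)$ and $\theta_n\sim2/n$. By (5.1) and (5.2), the bounded sequence $X^n=n^3x^n$ satisfies

$$X^{n+1}=G_n(X^n+4sBm)+o(1).$$

Let $X$ be the unique solution of $X=G(X+4sBm)$. Then $X^{n+1}-X=G_n(X^n-X)+o(1)$, so $X^n\to X$. The identity $(\mathrm{Id}+sB)(\mathrm{Id}-G)=\mathrm{Id}+BT$ gives the stated formula. Under (5.8), the first part shows that $X\ne0$. ∎

**REMARK 5.3.** Condition (5.8) is typical for ill-posed problems in the following two senses.

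1. Let $K$ be compact and let $\Pi$ have infinite rank. Then $\operatorname{ran}(\Pi K^*K)$ is covered by countably many compact subsets of the infinite-dimensional space $\Pi\mathcal H$. Hence (5.8) holds for all $u^0$ outside a set of first category.
2. Let $p=2$, $\omega_k=1$, and $u^0=0$. Since $2\alpha u^\dagger=K^*f^\delta-K^*Ku^\dagger$, condition (5.8) says exactly that $Ku=f^\delta$ has no least-squares solution.

## 6. A comparison of the methods on an example

Let $\mathcal H=\mathbb R^2$, $u^0=(0,-1)$, and

$$\Theta(u)=\tfrac12(u_1+u_2-2)^2+|u_1|+|u_2|.$$

Then $L=2$, $\mathcal M=\{u\ge0:u_1+u_2=1\}$, and $u^\dagger=(1,0)$. By Theorem 3.4, Algorithm A converges to $(1,0)$ for every constant $s>2$.

### 6.1. Methods without memory

Take $s=4$ and put $u(t)=(\frac34-t,\frac14-t)$. One computes $J_4(u^0)=u(\frac14)$ and $J_4(u(t))=u(t/2)$ for $t\le\frac12$.

Iterated soft shrinkage and FISTA use extrapolation factors $\beta_n\in[0,1]$ with $\beta_1=0$. Their iterates are $u(t_n)$, where $t_1=\frac14$, $\tau_1=0$, and

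$$t_{n+1}=\tfrac12(t_n+\beta_n\tau_n),\qquad\tau_{n+1}=t_{n+1}-t_n=\tfrac12(\beta_n\tau_n-t_n).$$

Indeed, $t_n^2+\tau_n^2$ is at least halved in each step, so the extrapolated parameter stays below $\frac12$. Both methods therefore converge to $(\frac34,\frac14)\ne u^\dagger$.

### 6.2. The role of the margin

Run Algorithm A with $s_n=2$. Then (2.2) holds with equality for $\gamma=1$. The Barzilai–Borwein rule of [18] also returns this value, provided that $2\in[\underline s,\overline s]$.

If $t=y_1-y_2\in[-1,1]$, then $J_2(y)=(\frac{1+t}2,\frac{1-t}2)\in\mathcal M$. On $\mathcal M$ we have $F'=(-1,-1)$. Since $A_1=1$, induction gives

$$z^n=(A_n,A_n-1),\qquad v^n=0,\qquad u^n=\tfrac12\big(1+A_n^{-1},\,1-A_n^{-1}\big)\qquad(n\ge1).$$

Thus $u^n\to(\frac12,\frac12)\ne u^\dagger$, and $v^n$ does not approach $\mathcal M$. Theorems 3.4 and 4.2 are therefore false for $\gamma=1$.

## 7. Conclusion

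For linear operators and smooth, strongly convex discrepancies, the memory of Algorithms A and B selects the $u^0$-minimum norm solution. Algorithm B does so for every convex penalty covered by Assumption 1. Algorithm A does so under quadratic growth and with a margin in the step size test. With such a margin, its auxiliary sequence converges linearly for $p=1$, whereas for (1.1) with $p>1$ its iterates saturate at the order $n^{-3}$ under (5.8).

We have not decided whether quadratic growth can be removed from Theorem 3.4. Nonlinear operators are not covered, since the proofs use that all gradients lie in the range of one fixed adjoint $K^*$.
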